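\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\IIC}{\mathrm{IIC}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Range}{Range}

\title{The Cost of Sharpness for Sparse Linear Interpolators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Hodgkinson split the interpolating information criterion of the minimum $\ell^1$-norm interpolator into a regularization term and a sharpness term. They evaluate the sharpness by a short product formula when the support $S$ of the interpolator is as large as the sample size $n$, a condition that excludes exact sparse recovery. We determine the cost of removing this condition. With $d$ features and $k=n-|S|$, the formula extends to a sum of at most $\binom{d-|S|}{k}$ products, and this extension is essentially optimal. Unconditionally, every closed form that approximates the criterion with bounded error is as long as this sum, up to a factor $2(k+1)$. Evaluating the criterion to high precision is \#P-hard, and under the Strong Exponential Time Hypothesis the best exponent of $d$ is $k-O(1)$. This holds even when the label equals one feature and all other features are orthogonal to it. Geometrically, it gives \#P-hardness and the optimal exponent for volumes of central sections of the regular cross-polytope in codimension $k$. Finally, under the randomized Exponential Time Hypothesis, the polynomial dependence of Monte Carlo methods on the inverse error is necessary.
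\end{abstract}

\section{Introduction}
An \emph{information criterion} replaces an integral by a formula. The classical example is the BIC \citep{schwarz}, which approximates the marginal likelihood using only the fitted model and its dimension. For overparameterized models, the Interpolating Information Criterion (IIC) of \citet{iic} plays the same role. When the regularizer is smooth and nondegenerate, the IIC can be read off from a few determinants at the fitted parameters.

\citet{hh} carried the IIC over to linear interpolators with the $\ell^1$ regularizer. Here one integral survives: the sharpness term contains the volume $V_0$ of a polytope of dimension $d-n$. They evaluate $V_0$ when the interpolator has exactly $n$ nonzero coefficients, and they plot the $\ell^1$ criterion only in that case. They also find the marginal likelihood without approximation when $n=1$.

The remaining case is the one for which $\ell^1$ minimization is best known. If noiseless labels come from a sparse model and that model is recovered, the support $S$ is much smaller than $n$. We call $k=n-|S|$ the \emph{deficiency}, and ask whether the IIC is still given by a short formula, or by a fast algorithm, when $k>0$.

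\paragraph{Contribution}
We answer both questions with matching bounds, collected in Table~\ref{tab:summary}.
\begin{tcolorbox}
Each coefficient missing from the support multiplies the cost of the $\ell^1$ sharpness term by about $d$. For \textbf{closed forms} this is unconditional, even if any bounded error is allowed. For high-precision \textbf{algorithms} it holds under the Strong Exponential Time Hypothesis (SETH).
\end{tcolorbox}
\noindent The analysis also gives:
\begin{itemize}
\item \#P-hardness of the volume of a central section of the regular cross-polytope, or equivalently, of the polar of a zonotope.
\item The same computational lower bounds for the exact marginal likelihood, even for labels that have no sparse interpolator.
\item A lower bound in terms of the accuracy, under the randomized Exponential Time Hypothesis (ETH).
\end{itemize}
Section~\ref{sec:background} discusses earlier work, and Section~\ref{sec:prelim} isolates the integral behind the sharpness term. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Proofs are in the appendix.

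\section{Background and Related Work}\label{sec:background}

\paragraph{Volume Formulas.}
An exponential integral over a simple polyhedron is a sum over its vertices \citep{brion,lawrence,barvinokbook}, and \citet{filliman} gave related signed formulas for polars and sections. The volume of the polar of a polytope about a moving point is known to be a rational function with poles on the facets \citep{abl}; see \citet{glx} for zonotopes. Our upper bound applies the vertex formula to the orthant decomposition of \citet{hh}. Our bound on closed forms combines this pole structure with a standard degree count. The Fourier representation of sections that we use is also classical \citep{mp}.

\paragraph{Hardness of Volume.}
Volume is \#P-hard for a cube cut by a half-space \citep{df}, for the convex hull of a cross-polytope and a point \citep{khachiyan}, for zonotopes \citep{dgh}, and for the intersection of two cross-polytopes \citep{ak}. These results do not cover central sections of one regular cross-polytope, and we know of no earlier hardness result for them. Unlike sections of the cube, they are tractable in every fixed codimension, so the growth of the exponent is part of the question.

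The main new tool here is Lemma~\ref{lem:insert}, which uses volumes of such sections to integrate products of arbitrary polynomials in squared linear forms. We combine it with the cosine-product encoding of partitions \citep{plaisted} and the Subset Sum bound of \citet{abhs}, split into digits as in \citet{jr}. Our bound on accuracy realizes the extremal systems of events of \citet{shearer} by half-spaces.

\paragraph{Approximation.}
Randomized algorithms estimate volume to relative error $\varepsilon$ in time polynomial in $1/\varepsilon$ and the input size \citep{dfk}. For lower bounds in terms of $\varepsilon$ when the body is given by an oracle, see \citet{cag}; our instances are explicit. Deterministically, \citet{br} estimate the volume of a polytope in standard form within a factor exponential in the number of equations, and \citet{barvinok26} approximates volumes of certain perturbed cross-polytopes.

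\begin{table}[t]
\centering
\caption{The cost of the $\ell^1$ sharpness term, with $k=n-|S|$, $m=d-|S|$ and error $\varepsilon$. Running times allow a further factor polynomial in the input length. The last upper bound is due to \citet{dfk}.}
\label{tab:summary}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Resource} & \textbf{Upper bound} & \textbf{Lower bound} & \textbf{Hypothesis}\\
\midrule
Length of an exact expression & $2(k+1)\binom m{k+1}$ & $2\binom m{k+1}$ & none\\
Length of a closed form with bounded error & $2(k+1)\binom m{k+1}$ & $\binom m{k+1}$ & none\\
Time, in terms of deficiency & $d^{k}$ & $d^{k-O(1)}$ & SETH\\
Time, in terms of accuracy & $\varepsilon^{-O(1)}$ & $\varepsilon^{-\Omega(1)}$ & randomized ETH\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{The IIC with Sparse Regularization}
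Let $X\in\R^{n\times d}$ be the design and $Y\in\R^n$ the labels.

\begin{assumption}\label{ass}
The design has rank $n<d$, the labels are not all zero, and $\|\theta\|_1$ has a unique minimizer $\theta^*$ subject to $X\theta=Y$.
\end{assumption}

Let $S$ be the support of $\theta^*$ and $C$ its complement. Put $s=\sign(\theta^*_S)$, $k=n-|S|$ and $m=|C|$, so that $m-k=d-n$. The \emph{dual prior} $\pi^*_\tau$ is the density of $X\theta$ when $\theta$ has density $(2\tau)^{-d}e^{-\|\theta\|_1/\tau}$. Its value at $Y$ is the noiseless marginal likelihood, and the optimized free energy is
\[
\mathcal F^*=-\frac2n\log\sup_{\tau>0}\pi^*_\tau(Y).
\]
The IIC is obtained by replacing $\pi^*_\tau(Y)$ with its leading term as $\tau\to0^+$ and dropping a constant. By \citet[Theorem 4.6]{hh},
\begin{equation}\label{eq:hh}
\IIC=2\log\|\theta^*\|_1+\frac1n\log\det(XX^\top)-\frac2n\log\bigl(2^{-d}(d-n)!\,V_0\bigr)-2\log n,
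\end{equation}
where $V_0=\Vol\{z\in\ker X:\|z_C\|_1+s\cdot z_S\le1\}$. We take \eqref{eq:hh} as the definition.

\subsection{The Sharpness Integral}
Uniqueness forces the columns of $X_S$ to be independent \citep{zyc}. Listing them first, choose an invertible matrix $U$ with
\[
UX=\begin{pmatrix}I&A\\0&B\end{pmatrix},\qquad\text{and put}\quad \psi=A^\top s.
\]
The matrix $B\in\R^{k\times m}$ has rank $k$ and columns $b_1,\dots,b_m$. A \emph{basis} is a set $J$ of $k$ indices for which $B_J$ is invertible. Let $\nu$ be Hausdorff measure on $\{z:Bz=y\}$, divided by $\sqrt{\det BB^\top}$. For every basis $J$, this measure equals $|\det B_J|^{-1}\dd z_{J^c}$. Empty determinants are $1$. Define
\begin{gather*}
\mathcal D(B)=\{\psi\in\R^m:\psi\cdot z<\|z\|_1\text{ for all nonzero }z\in\ker B\},\\
w(B,\psi;y)=2^{k-m}\int_{Bz=y}e^{-\|z\|_1+\psi\cdot z}\,\dd\nu(z),\qquad W(B,\psi)=w(B,\psi;0).
\end{gather*}
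Linear programming duality gives $\mathcal D(B)=(-1,1)^m+\Range(B^\top)$, and the integrals are finite on this open set. A change of scale gives
\begin{equation}\label{eq:dual}
\pi^*_\tau(Y)=(2\tau)^{-n}\,w(X,0;Y/\tau).
\end{equation}

\begin{lemma}\label{lem:reduce}
Under Assumption~\ref{ass}, $\psi\in\mathcal D(B)$ and
\begin{equation}\label{eq:iic}
\IIC=\underbrace{2\log\|\theta^*\|_1}_{\text{regularization}}+\underbrace{2\log\frac2n-\frac2n\log|\det U|-\frac2n\log W(B,\psi)}_{\text{sharpness}}.
\end{equation}
Conversely, if $B\in\R^{k\times m}$ has rank $k<m$ and $\psi\in\mathcal D(B)$, then
\begin{equation}\label{eq:instance}
X=\begin{pmatrix}1&\psi^\top\\0&B\end{pmatrix},\qquad Y=e_1
\end{equation}
satisfy Assumption~\ref{ass} with $\theta^*=e_1$, and $\IIC=2\log\frac2n-\frac2n\log W(B,\psi)$.
\end{lemma}

\subsection{Measures of Cost}
To \emph{evaluate} the IIC is to compute it within additive error $\varepsilon$, given rational $(X,Y,\varepsilon)$ satisfying Assumption~\ref{ass}. We write $L$ for the bit length of this input, so $L\ge\log_2(1/\varepsilon)$. For formulas we use the following model.

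\begin{definition}\label{def:closed}
An \emph{expression} is a tree whose leaves are affine functions of $\psi$ and whose other nodes are sums, products, determinants, or reciprocals of nonzero rational functions. Its \emph{length} is its number of nonconstant leaves. A \emph{closed form} is a function $G(F_1,\dots,F_r)$, where the $F_i$ are expressions that do not vanish identically and $G$ is any locally bounded function on $(\R\setminus\{0\})^r$. Its length is the total length of the $F_i$.
\end{definition}

The function $G$ may take logarithms or real powers of the $|F_i|$, combine them by sums, products, maxima and exponentials, and distinguish cases by the signs of the $F_i$. Both $G$ and the leaves may depend on $B$, $U$, $Y$ and $\theta^*$ in any way, at no cost. Replacing $A$ by $A+s(\psi'-\psi)^\top/|S|$ moves $\psi$ to any $\psi'\in\mathcal D(B)$ and keeps these four objects fixed. Along this family of datasets, the entries of $X$ are admissible leaves.

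\section{Sharpness for Sparse Linear Interpolators}\label{sec:main}

\subsection{IIC with Arbitrary Support}
Call $y\in\R^k$ \emph{generic} if $B_J^{-1}y$ has no zero entry for any basis $J$. For such $y$, put
\[
\sigma^J=\sign(B_J^{-1}y),\qquad \psi^J=\psi+B^\top B_J^{-\top}(\sigma^J-\psi_J).
\]

\begin{theorem}\label{thm:formula}
Let $\psi\in\mathcal D(B)$, let $y$ be generic, and suppose that $|\psi^J_j|\ne1$ for all bases $J$ and all $j\notin J$. Then
\begin{equation}\label{eq:formula}
W(B,\psi)=\sum_{J\text{ a basis}}\frac1{|\det B_J|}\prod_{j\notin J}\frac1{1-(\psi^J_j)^2}.
\end{equation}
Multiplying each term by $\exp(-\|B_J^{-1}y\|_1+\psi_J\cdot B_J^{-1}y)$ gives $w(B,\psi;y)$ instead. Moreover, on every input the IIC can be evaluated deterministically in time $\binom mkL^{O(1)}$.
\end{theorem}

For $k=0$ there is one term, which is the product of \citet{hh}. In general there is one such product for each way of completing $S$ to $n$ independent columns, and the terms can have either sign. Through \eqref{eq:dual}, the theorem also extends their exact marginal likelihood for $n=1$ \citep[Lemma C.3]{hh} to a sum of at most $\binom dn$ terms. The rest of this section shows that the growth of these sums cannot be avoided.

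\subsection{Lower Bounds for Closed Forms}

\begin{theorem}\label{thm:length}
Suppose that $k<m$ and every $k\times k$ minor of $B$ is nonzero.
\begin{enumerate}
\item[(i)] An expression that equals $W(B,\cdot)$ on a nonempty open subset of $\mathcal D(B)$ has length at least $2\binom m{k+1}$.
\item[(ii)] A closed form whose difference from the IIC is bounded on $\mathcal D(B)$, outside a null set, has length at least $\binom m{k+1}$.
\end{enumerate}
\end{theorem}

The expression \eqref{eq:formula} has length $2(m-k)\binom mk=2(k+1)\binom m{k+1}$. It is therefore within a factor $k+1$ of the shortest one, and for $k=0$ the product of \citet{hh} is exactly optimal. Part (i) shows that splitting the datasets into cases does not shorten an exact formula. Part (ii) shows that accepting a bounded error saves little.

Part (ii) should be compared with \citet{br}. Writing each $z_j$ as a difference of nonnegative variables turns $W$ into an explicit multiple of the volume of a polytope with $k+1$ equations. Their estimate then gives the IIC within $O((k+1)/n)$, after solving a convex program. By part (ii), no short closed form can replace that optimization step.

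\subsection{Lower Bounds for Algorithms}
A long formula does not rule out a fast algorithm, because algorithms can reuse intermediate results. Our main theorem addresses all algorithms.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c$ such that the following hold, even for the datasets \eqref{eq:instance} with $\psi=0$.
\begin{enumerate}
\item[(i)] Evaluating the IIC is \#P-hard under polynomial-time Turing reductions.
\item[(ii)] Assume SETH, and fix $k\ge1$, $\alpha\ge0$ and $\beta\ge1$. If the IIC can be evaluated at deficiency $k$ in time $O(d^\alpha L^\beta)$, then $\alpha\ge k-c\beta$.
\end{enumerate}
\end{theorem}

Thus the time $d^kL^{O(1)}$ of Theorem~\ref{thm:formula} cannot be improved to $f(k)\,d^{k-g(k)}L^{O(1)}$ for any function $f$ and any unbounded $g\ge0$. As regression problems, the hard datasets are trivial: the label is the first feature, and the other features are orthogonal to it. All of the difficulty comes from features that the interpolator does not use.

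For these datasets, $V_0=\Vol\{z\in\ker B:\|z\|_1\le1\}$. So Theorems~\ref{thm:formula} and~\ref{thm:hard} apply equally to computing, within relative error $\varepsilon$, the volume of a central section of the regular cross-polytope of codimension $k$.

One might instead try to improve the result of \citet{hh} by removing the approximation in $\tau$. The same obstruction then appears without any sparsity.

\begin{corollary}\label{cor:exact}
Both parts of Theorem~\ref{thm:hard} hold for computing $\mathcal F^*$ within $\varepsilon$ on designs of rank $n$, with $n-1$ in place of $k$. This is so even if every solution of $X\theta=Y$ has at least $n$ nonzero entries.
\end{corollary}

\subsection{Lower Bounds for Accuracy}
Since $V_0$ is the volume of a convex body, the method of \citet{dfk} evaluates the IIC with high probability in time $(L/\varepsilon)^{O(1)}$ at every deficiency. Theorem~\ref{thm:hard} leaves room for a subpolynomial dependence on $1/\varepsilon$, which the next result excludes.

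\begin{theorem}\label{thm:accuracy}
Assume randomized ETH. There is $c_0>0$ such that no randomized algorithm evaluates the IIC with success probability $2/3$ in time $\varepsilon^{-c_0}L^{O(1)}$.
\end{theorem}

\section{Examples}\label{sec:examples}

\paragraph{Exact Recovery.}
Let $X$ have independent standard Gaussian entries, and let $Y=X\theta_0$ for a fixed $\theta_0\ne0$ with support $S$. If $n$ exceeds a large constant times $|S|\log(ed/|S|)$, then $\theta^*=\theta_0$ with high probability \citep{ct}. Almost surely every $k\times k$ minor of $B$ is nonzero, since $|\det B_J|=|\det U|\,|\det X_{S\cup J}|$. Theorem~\ref{thm:length} therefore applies to the usual setting of sparse recovery. For $n=100$, $d=1000$ and $|S|=10$, the bound is $\binom{990}{91}>10^{130}$.

\paragraph{Perturbing the Labels.}
A small perturbation of $Y$ typically restores $|S|=n$, but the product formula need not then approximate the original IIC. Take \eqref{eq:instance} with $n=2$, $\psi=0$ and $B=(1,\frac12,\dots,\frac12)$. Using the basis $\{1\}$ and dropping the factor $e^{-|z_1|}$ gives $W(B,0)\le1$, so $\IIC\ge0$. For $Y=(1,\eta)$ with $\eta>0$, the support is $\{1,2\}$ and
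\[
\IIC=2\log(1+\eta)-(d-2)\log\tfrac43 .
\]
The jump at $\eta=0$ grows at least linearly in $d$.

\section{Conclusion}
The two explicit $\ell^1$ formulas of \citet{hh} are the first cases of a single sum over bases. Their brevity depends on the conditions $|S|=n$ and $n=1$. For general supports, that sum is nearly the shortest closed form for the IIC, and under SETH its running time has the best exponent up to an additive constant. When the deficiency is large, the sharpness term must in general be estimated, for example by optimization or sampling.

\paragraph{Limitations.}
The bounds on running time are conditional and worst-case, and the reductions use high precision. They cannot hold at constant precision for randomized algorithms, by \citet{dfk}. Theorem~\ref{thm:length}(ii) is specific to Definition~\ref{def:closed}, and the large errors that it forces occur near the boundary where $\theta^*$ stops being unique. We have not optimized $c$ or $c_0$, and we do not prove Theorem~\ref{thm:accuracy} under the restriction $\psi=0$.

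\appendix

\section{Exponential Integrals over Polyhedra}
We use the following form of the vertex formula \citep[Chapters 6 and 8]{barvinokbook}.

\begin{theorem}[Vertex Formula]\label{thm:brion}
Let $P$ be a full-dimensional simple polyhedron with at least one vertex, in an $N$-dimensional affine subspace of $\R^m$ with a Lebesgue measure $\nu$. Let $f$ be a linear function that is positive on the nonzero recession directions of $P$ and nonzero on its edge directions. At each vertex $v$, let $u_{v,1},\dots,u_{v,N}$ point along the edges leaving $v$, and let $\Delta_v$ be the measure of the parallelepiped they span. Then
\[
\int_Pe^{-f}\,\dd\nu=\sum_v\frac{\Delta_v\,e^{-f(v)}}{f(u_{v,1})\cdots f(u_{v,N})}.
\]
\end{theorem}

\section{Complexity Assumptions}
Randomized ETH states that, for some $\delta>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{\delta N})$. SETH states that, for every $\delta>0$, there is a clause width for which satisfiability cannot be decided in time $O(2^{(1-\delta)N})$. We rely on three known results.

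\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(a)] Counting the perfect matchings of a graph is \#P-hard \citep{valiant}.
\item[(b)] Under SETH, for every $\delta>0$, Subset Sum with $r$ positive integers and target $T$ cannot be solved in time $T^{1-\delta}r^{O(1)}$ \citep{abhs}.
\item[(c)] Under randomized ETH, there is $\delta>0$ such that no bounded-error algorithm finds the independence number of $N$-vertex graphs of maximum degree $3$ in time $O(2^{\delta N})$ \citep{ipz,js}.
\end{enumerate}
\end{theorem}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:reduce}: the sharpness integral}
The kernel of $X$ consists of the vectors $(-Az,z)$ with $z\in\ker B$. Along such a vector, the one-sided derivative of the $\ell^1$ norm at $\theta^*$ is $\|z\|_1-\psi\cdot z$. The norm is convex and piecewise linear, so $\theta^*$ is the unique minimizer exactly when $\psi\in\mathcal D(B)$. This also proves uniqueness for \eqref{eq:instance}.

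By homogeneity, $(d-n)!\,V_0=\int_{\ker X}e^{-\|z_C\|_1-s\cdot z_S}\,\dd z$. For a basis $J$, the columns $S\cup J$ of $UX$ have determinant $\det B_J$. Hence Hausdorff measure on $\ker X$, divided by $|\det U|\sqrt{\det XX^\top}$, equals $|\det B_J|^{-1}\dd z_{C\setminus J}$. It follows that
\[
(d-n)!\,V_0=2^{d-n}\,|\det U|\sqrt{\det XX^\top}\;W(B,\psi).
\]
Substituting into \eqref{eq:hh} gives \eqref{eq:iic}. For \eqref{eq:instance}, take $U=I$.\qed

\subsection{Proof of Theorem~\ref{thm:formula}: IIC with arbitrary support}

\textbf{The formula.} For $\omega\in\{\pm1\}^m$, let $P_\omega=\{z:Bz=y,\ \omega_jz_j\ge0\text{ for all }j\}$. On this polyhedron the integrand is $e^{-f}$, where $f(z)=(\omega-\psi)\cdot z$. Since $\psi\in\mathcal D(B)$, the function $f$ is positive on nonzero recession directions.

Because $y$ is generic, the vertices of $P_\omega$ correspond to the bases $J$ with $\omega_J=\sigma^J$. The vertex for $J$ has entries $B_J^{-1}y$ on $J$ and zero elsewhere. Exactly $m-k$ inequalities are tight there, so each nonempty $P_\omega$ is simple and full-dimensional in $\{Bz=y\}$. No coordinate vanishes identically on that subspace, since every nonzero column belongs to a basis and a zero column leaves its coordinate free. Hence the $P_\omega$ overlap only in null sets.

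The edge $u_j$ that releases $j\notin J$ has entry $\omega_j$ at $j$, entries $-\omega_jB_J^{-1}b_j$ on $J$, and zero elsewhere. These edges span measure $|\det B_J|^{-1}$, and
\[
f(u_j)=1-\omega_j\psi_j-\omega_j(\sigma^J-\psi_J)\cdot B_J^{-1}b_j=1-\omega_j\psi^J_j\ne0.
\]
Apply Theorem~\ref{thm:brion} and sum over $\omega$. For fixed $J$ the signs outside $J$ are free, and each contributes
\[
\frac1{1-\psi_j^J}+\frac1{1+\psi_j^J}=\frac2{1-(\psi_j^J)^2}.
\]
The powers of $2$ cancel, which proves the formula for $w$.

Translating the domain of integration by $B^+y$, where $B^+$ is the pseudoinverse, gives
\begin{equation}\label{eq:cont}
|\log w(B,\psi;y)-\log W(B,\psi)|\le(1+\|\psi\|_\infty)\|B^+y\|_1 .
\end{equation}
Replacing $y$ by $ty$ and letting $t\to0^+$ now proves \eqref{eq:formula}.

\medskip\noindent\textbf{The algorithm.} Linear programming and Gaussian elimination give $\theta^*$, $U$, $B$ and $\psi$ in polynomial time. Adding an element of $\Range(B^\top)$ to $\psi$ does not change $W$. After one more linear program, we may therefore assume that $\gamma=1-\|\psi\|_\infty\ge2^{-L^{O(1)}}$.

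Take $y=(\eta,\eta^2,\dots,\eta^k)$ and $\tilde\psi=\psi+(\eta,\eta^2,\dots,\eta^m)$. Each entry of each $B_J^{-1}y$ is a nonzero polynomial in $\eta$. For $j\notin J$ and any fixed value of $\sigma^J$, so is $1\pm\tilde\psi^J_j$, because its coefficient of $\eta^j$ is $\pm1$. All coefficients have $L^{O(1)}$ bits. By Cauchy's root bound, none of these polynomials vanishes for $0<\eta<2^{-L^{O(1)}}$. Thus \eqref{eq:formula} applies to $\tilde\psi$.

The ratio of $\|z\|_1-\tilde\psi\cdot z$ to $\|z\|_1-\psi\cdot z$ lies in $[1-\eta/\gamma,1+\eta/\gamma]$. By homogeneity, $W(B,\tilde\psi)/W(B,\psi)$ lies between $(1+\eta/\gamma)^{k-m}$ and $(1-\eta/\gamma)^{k-m}$. Also $W\ge2^{-L^{O(1)}}$, as one sees by integrating over a small cube in the coordinates $z_{J^c}$. It therefore suffices to choose $\eta$ with $L^{O(1)}$ bits, round each term of \eqref{eq:formula} to $L^{O(1)}$ binary places, add the terms, and use \eqref{eq:iic}.\qed

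\subsection{Proof of Theorem~\ref{thm:length}: closed forms}

\begin{lemma}\label{lem:boundary}
Under the hypotheses of Theorem~\ref{thm:length}, $W(B,\psi)\to\infty$ as $\psi$ approaches any point of $\partial\mathcal D(B)$. Every nonzero polynomial that vanishes on $\partial\mathcal D(B)$ has degree at least $2\binom m{k+1}$.
\end{lemma}
\begin{proof}
Let $\psi_0$ be a boundary point, and put $f(z)=\|z\|_1-\psi_0\cdot z$. Since $\psi_0\notin\mathcal D(B)$, some nonzero $u\in\ker B$ has $f(u)\le0$. Then $f(z+tu)\le f(z)$ for all $t\ge0$, so $\int_{\ker B}e^{-f}=\infty$. Fatou's lemma gives the first claim.

For each set $H$ of $k+1$ indices, choose $u^H\in\ker B$ supported in $H$ with $\|u^H\|_1=1$. Any $k$ columns are independent, so its support is exactly $H$. For either choice of sign, consider the convex set
\[
\{\psi:\psi_H=\pm\sign(u^H_H),\ |\psi_j|<1\text{ for }j\notin H\}+\Range(B^\top).
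\]
It lies in the closure of $\mathcal D(B)$ and in the hyperplane $u^H\cdot\psi=\pm1$, and hence in $\partial\mathcal D(B)$. Its dimension is $(m-k-1)+k=m-1$, because no nonzero vector of $\Range(B^\top)$ vanishes on $H$. A polynomial that vanishes on it is therefore divisible by $1\mp u^H\cdot\psi$. These $2\binom m{k+1}$ linear factors are pairwise nonproportional.
\end{proof}

An expression of length $\ell$ can be written as $P/Q$ with $\deg P,\deg Q\le\ell$. This is clear for leaves and is preserved by reciprocals. A sum, product or determinant is affine in each of its arguments separately. Using the product of the arguments' denominators as a common denominator therefore adds the degree bounds.

For (i), note that the excluded equations $|\psi^J_j|=1$ define finitely many hyperplanes. The given expression $P/Q$ agrees with the rational function \eqref{eq:formula} on an open set. It therefore agrees with $W$ almost everywhere on $\mathcal D(B)$. If $Q$ were nonzero at a boundary point, then $P/Q$ would be bounded near that point, contrary to Lemma~\ref{lem:boundary}. So $Q$ vanishes on the boundary, and $\ell\ge\deg Q\ge2\binom m{k+1}$.

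For (ii), write $F_i=P_i/Q_i$ as above, and let $\ell$ be the total length. The polynomial $\prod_iP_iQ_i$ is nonzero and has degree at most $2\ell$. Near any point where it does not vanish, $(F_1,\dots,F_r)$ stays in a compact subset of $(\R\setminus\{0\})^r$, so the closed form is bounded. But the IIC tends to $-\infty$ at every boundary point, by \eqref{eq:iic} and Lemma~\ref{lem:boundary}. The polynomial therefore vanishes on the boundary, and $2\ell\ge2\binom m{k+1}$.\qed

\subsection{Proof of Theorem~\ref{thm:hard}: algorithms}
If $Z$ has independent entries with density $\frac12e^{-|z|}$, then $BZ$ has the continuous density $2^{-k}w(B,0;\cdot)$. Its characteristic function is integrable, since $B$ has $k$ independent columns. Fourier inversion gives
\begin{equation}\label{eq:fourier}
W(B,0)=\frac1{\pi^k}\int_{\R^k}\prod_{j=1}^m\frac1{1+(b_j\cdot\xi)^2}\,\dd\xi .
\end{equation}
A \emph{query} is an evaluation of the IIC on \eqref{eq:instance} with $\psi=0$. By Lemma~\ref{lem:reduce}, it returns $W(B,0)$ within a factor $e^{\pm n\varepsilon/2}$. The running times below include writing the queries, but not answering them.

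For $M\ge1$, let $\mu_M$ be the measure on $\R^k$ with density $\pi^{-k}\prod_i(1+\xi_i^2)^{-M}$. Since $1+\|\xi\|_2^2\le\prod_i(1+\xi_i^2)$,
\begin{equation}\label{eq:mass}
\int(1+\|\xi\|_2^2)^{M-1}\,\dd\mu_M\le1 .
\end{equation}
The integrand in \eqref{eq:fourier} is positive and decreases along rays, so it has no oscillation with which to encode a counting problem. We create oscillation by placing many short columns along one direction and varying their lengths. The point is that a polynomial with simple real roots keeps real roots under \emph{every} small perturbation of its coefficients.

\begin{lemma}[Inserting polynomials]\label{lem:insert}
Let $v_1,\dots,v_q\in\mathbb Q^k$, let $h_1,\dots,h_q$ be rational polynomials of degree at most $D$, where $D\ge1$, and put $M=qD+2$. Then
\[
\mathcal I=\int\prod_{a=1}^qh_a\bigl((v_a\cdot\xi)^2\bigr)\,\dd\mu_M(\xi)
\]
can be computed within error $\zeta$ in time polynomial in $D$, $\log(1/\zeta)$ and the input length. The computation uses $q+1$ queries, each with a matrix of $k$ rows and $kM+q^2D$ columns.
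\end{lemma}

\begin{proof}
Replacing $(v_a,h_a(x))$ by $(v_a/\lambda,h_a(\lambda^2x))$ leaves $\mathcal I$ unchanged, so we may assume $\|v_a\|_2\le1$. After dividing each $h_a$ by an integer, we may also assume that the absolute values of its coefficients sum to at most $1$. This increases $\log(1/\zeta)$ only polynomially. Now $|h_a(x)|\le\max(1,|x|)^D$ for all real $x$.

Put $E=qD$ and $x_a=(v_a\cdot\xi)^2\le\|\xi\|_2^2$. For a rational $0<\eta\le1/(E+1)$, to be fixed in Step 2, define
\[
P(x)=\prod_{l=1}^E(1+l\eta x),\qquad
Q_{a,t}(x)=P(x)+\sum_{i=1}^q\bigl(-t\,h_a(x)\bigr)^i,\qquad
F(t)=\int\prod_{a=1}^q\frac{1}{Q_{a,t}(x_a)}\,\dd\mu_M .
\]

\emph{Step 1: one query computes $F(t)$ for small real $t$.}
Consider the points $r_i=-1/((i+\frac12)\eta)$ for $0\le i\le E$. They satisfy $|r_i|\ge1$ and
\[
|1+l\eta r_i|=\bigl|i+\tfrac12-l\bigr|\,\eta|r_i|\ge\eta|r_i|/2 .
\]
For $x\ge0$ we have $1+l\eta x\ge\eta\max(1,x)$. Thus $|P(x)|\ge(\eta/2)^E\max(1,|x|)^E$ on the set $\{r_0,\dots,r_E\}\cup[0,\infty)$. On the other hand, $|Q_{a,t}(x)-P(x)|\le q|t|\max(1,|x|)^E$ for $|t|\le1$. With $\rho=(\eta/2)^E/(2q)$, we obtain
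\begin{equation}\label{eq:close}
|Q_{a,t}(x)-P(x)|\le\tfrac12|P(x)|\qquad\text{for }t\in\mathbb C,\ |t|\le\rho,\ x\in\{r_0,\dots,r_E\}\cup[0,\infty).
\end{equation}
The sign of $P(r_i)$ is $(-1)^{E-i}$. For real $|t|\le\rho$, the polynomial $Q_{a,t}$ has the same signs at these points, and its degree is at most $E$. It therefore has exactly one root between each pair of consecutive points, and
\[
Q_{a,t}(x)=Q_{a,t}(0)\prod_{l=1}^E(1+u_{a,l}\,x),\qquad (l-\tfrac12)\eta<u_{a,l}<(l+\tfrac12)\eta,\qquad Q_{a,t}(0)\in[\tfrac12,\tfrac32].
\]
Let $B_t$ consist of $M$ copies of each of $e_1,\dots,e_k$, together with the $qE$ columns $\sqrt{u_{a,l}}\,v_a$. By \eqref{eq:fourier} and \eqref{eq:mass},
\[
F(t)\prod_aQ_{a,t}(0)=W(B_t,0)\le1 .
\]
For rational $t$, bisection gives rational approximations to the numbers $\sqrt{u_{a,l}}$ with relative error $\kappa$, at a cost polynomial in $\log(1/\kappa)$ and the size of $Q_{a,t}$. Using them changes the integrand in \eqref{eq:fourier} by a factor between $(1+\kappa)^{-2qE}$ and $(1-\kappa)^{-2qE}$. So one query gives $F(t)$ to any polynomial number of bits.

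\emph{Step 2: the coefficient of $t^q$ in $F$ is close to $\mathcal I$.}
We have $P\ge1$ on $[0,\infty)$. By \eqref{eq:close} and \eqref{eq:mass}, $F$ is holomorphic on $|t|<\rho$, with $|F|\le2^q$. Its Taylor coefficients can be taken under the integral sign, by Cauchy's formula and Fubini's theorem.

Fix $\xi$, and write $p_a=P(x_a)$ and $\Sigma_a(t)=\sum_{i=1}^q(-th_a(x_a))^i$. Summing the geometric series gives $(1+\Sigma_a)^{-1}=1+th_a(x_a)+O(t^{q+1})$. Hence
\[
[t^q]\prod_a\frac1{1+\Sigma_a}=\prod_ah_a(x_a).
\]
On the disc $|t|\le\frac13(1+\|\xi\|_2^2)^{-D}$ we have $|\Sigma_a|\le\frac12$. There, both $(1+\Sigma_a)^{-1}$ and $(p_a+\Sigma_a)^{-1}$ have modulus at most $2$, and
\[
\Bigl|\frac1{p_a+\Sigma_a}-\frac1{1+\Sigma_a}\Bigr|\le\frac{4(p_a-1)}{p_a}\le4\log p_a\le4E^2\eta\|\xi\|_2^2 .
\]
The two products over $a$ thus differ by at most $q2^{q+1}E^2\eta\|\xi\|_2^2$ on this disc. Cauchy's estimate yields
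\[
\Bigl|[t^q]\prod_a\frac1{Q_{a,t}(x_a)}-\prod_ah_a(x_a)\Bigr|\le2q\,6^qE^2\eta\,(1+\|\xi\|_2^2)^{E+1}.
\]
Since $M-1=E+1$, integrating with \eqref{eq:mass} gives $|F^{(q)}(0)/q!-\mathcal I|\le2q6^qE^2\eta$. Fix $\eta$ with polynomially many bits so that this is at most $\zeta/3$. Then $\rho$ also has polynomially many bits.

\emph{Step 3: extracting the coefficient.}
For $0<\delta\le\rho/(2q)$, the mean value theorem for finite differences gives
\[
\frac1{q!\,\delta^q}\sum_{i=0}^q(-1)^{q-i}\binom qiF(i\delta)=\frac{F^{(q)}(t')}{q!}\qquad\text{for some }t'\in[0,q\delta].
\]
By Cauchy's estimate for $F^{(q+1)}$ on $|t|\le\rho/2$, this differs from $F^{(q)}(0)/q!$ by at most $q\delta(q+1)2^q(2/\rho)^{q+1}$. Choose $\delta$ with polynomially many bits so that this is at most $\zeta/3$. Finally, use Step 1 to compute each $F(i\delta)$ within $(\delta/2)^q\zeta/3$. The total error is at most $\zeta$.
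\end{proof}

The next lemma converts these integrals into counts. To obtain the sharp exponent, it is essential that the number of columns is only \emph{linear} in the size $R$ of the vectors.

\begin{lemma}[Counting signed sums]\label{lem:count}
Let $v_1,\dots,v_r\in\mathbb Z^k$ satisfy $\|v_a\|_1\le R$, where $R\ge1$, and put $q=r+k$. Then
\[
\mathcal N=\#\Bigl\{\omega\in\{\pm1\}^r:\sum_a\omega_av_a=0\Bigr\}
\]
can be computed in time $(qR)^{O(1)}$, using $q+1$ queries with $k$ rows and $O(q^4R)$ columns. The implied constants are absolute.
\end{lemma}

\begin{proof}
Let $\xi$ be uniform on $[-1,1]^k$. Expanding the cosines into exponentials gives
\[
\mathcal N=2^r\,\mathbb E\prod_a\cos(\pi v_a\cdot\xi).
\]
Truncating the Taylor series of the cosine and rounding its coefficients gives a rational polynomial $h$ of degree at most $D_0=O(R+r)$ with
\[
|h(x^2)-\cos\pi x|\le2^{-r}/(8r)\qquad\text{for }|x|\le R.
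\]
Put $\Pi(\xi)=\prod_ah((v_a\cdot\xi)^2)$. Then $|2^r\,\mathbb E\Pi-\mathcal N|\le\frac14$, and $\Pi$ has degree at most $2D$, where $D=rD_0$.

Set $M=qD+2$. We reweight $\mu_M$ so that it has the moments of the uniform distribution. Let $g$ be the polynomial of degree at most $D$ that solves
\[
\frac1\pi\int_\R\frac{x^{2l}\,g(x^2)}{(1+x^2)^M}\,\dd x=\frac1{2l+1},\qquad 0\le l\le D.
\]
The matrix of this linear system is the Gram matrix of $1,x^2,\dots,x^{2D}$, so it is positive definite. Its entries are
\[
\frac{\Gamma(j+\frac12)\,\Gamma(M-j-\frac12)}{\pi\,\Gamma(M)},\qquad 0\le j\le2D\le M-2,
\]
which are rational numbers with $O(M\log M)$ bits. Thus $g$ is rational and can be found in polynomial time.

Odd moments vanish by symmetry. The signed measure $\prod_ig(\xi_i^2)\,\dd\mu_M$ therefore agrees with the uniform distribution on every monomial of degree at most $2D$, and
\[
\mathbb E\Pi=\int\prod_{a=1}^rh\bigl((v_a\cdot\xi)^2\bigr)\prod_{i=1}^kg\bigl((e_i\cdot\xi)^2\bigr)\,\dd\mu_M .
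\]
Apply Lemma~\ref{lem:insert} to these $q$ factors with $\zeta=2^{-r}/8$, multiply by $2^r$, and round to the nearest integer. The number of columns is $kM+q^2D=O(q^2r(R+r))=O(q^4R)$.
\end{proof}

Lemma~\ref{lem:count} also counts the subsets of given vectors $v_a$ that sum to a target $u$. Append the vector $v_0=\sum_av_a-2u$. A choice of signs with $\omega_0=1$ has sum zero exactly when $\sum_{a\ge1:\,\omega_a=1}v_a=u$. By symmetry, $\mathcal N$ is twice the number of such subsets.

\medskip\noindent\textbf{Part (i).} For a graph on $k$ vertices, take a vector $e_i+e_j$ for each edge $ij$, and the target $u=(1,\dots,1)$. The subsets summing to $u$ are the perfect matchings, and $q$ and $R$ are polynomial in $k$. Theorem~\ref{thm:known}(a) completes the proof.

\medskip\noindent\textbf{Part (ii).} Fix $k$, and take a Subset Sum instance with $r$ positive integers, each at most the target $T$. Let $R_0=\lceil(T+1)^{1/k}\rceil$, and let $v_a\in\{0,\dots,R_0-1\}^k$ list the digits of the $a$th integer in base $R_0$. A subset sums to $T$ exactly when its digit vectors sum to some
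\[
u\in\{0,\dots,rR_0\}^k\qquad\text{with}\qquad\sum_iu_iR_0^{i-1}=T.
\]
Each $u_i$ is determined modulo $R_0$ by the preceding entries. So there are at most $(r+1)^k$ such targets, and they can be enumerated directly.

Apply Lemma~\ref{lem:count} to each target, with $R=O(krR_0)$. As $k$ is fixed, there are $r^{O(1)}$ queries in total, each of deficiency $k$ and with $d\le r^{O(1)}R_0$. The length $L$ of each query, and the time spent outside the queries, are at most $r^{O(1)}R_0^{c}$. Here $c$ comes from the exponent in Lemma~\ref{lem:count} and does not depend on $k$. The assumed algorithm therefore solves Subset Sum in time
\[
r^{O(1)}R_0^{\alpha+c\beta}=r^{O(1)}\,T^{(\alpha+c\beta)/k}.
\]
Theorem~\ref{thm:known}(b) forces $\alpha+c\beta\ge k$.\qed

\subsection{Proof of Corollary~\ref{cor:exact}: the exact marginal likelihood}
We show how to answer a query using $\mathcal F^*$. Take $X$ as in \eqref{eq:instance} with $\psi=0$, and let $Y=(1,y)$ with $y=(\eta,\dots,\eta^k)$. As in the proof of Theorem~\ref{thm:formula}, $y$ is generic for $0<\eta<2^{-L^{O(1)}}$. It is then not in the span of fewer than $k$ columns of $B$, so every interpolator has at least $k+1=n$ nonzero entries.

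The design is block diagonal, so \eqref{eq:dual} gives
\[
\pi^*_\tau(Y)=(2\tau)^{-n}e^{-1/\tau}\,w(B,0;y/\tau).
\]
Put $\kappa=\|B^+y\|_1$, which is less than $1$ for small $\eta$. By \eqref{eq:cont}, the last factor lies between $e^{-\kappa/\tau}W(B,0)$ and $e^{\kappa/\tau}W(B,0)$. Since $\sup_\tau\tau^{-n}e^{-a/\tau}=(n/(ea))^n$,
\[
2\log(1-\kappa)\le\mathcal F^*-2\log\frac{2e}n+\frac2n\log W(B,0)\le2\log(1+\kappa).
\]
A choice of $\eta$ with polynomially many bits therefore answers the query. The dimensions are unchanged and $L$ grows polynomially, which only enlarges the absolute constant $c$.\qed

\subsection{Proof of Theorem~\ref{thm:accuracy}: accuracy}
We encode a graph on $N$ vertices so that only $O(N)$ bits of the IIC are needed.

\medskip\noindent\textbf{From a graph to a volume.} Take a graph of maximum degree $3$. Attach half-edges until every vertex meets exactly three edges, and let $p\le3N$ be the total number of edges, including half-edges. Choose signs $\sigma_{ve}\in\{\pm1\}$ that are opposite at the two ends of each full edge. For $\delta\in[0,1]$, let
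\[
P_\delta=\Bigl\{x\in[-1,1]^p:\sum_{e\ni v}\sigma_{ve}x_e\le3-\delta\text{ for every vertex }v\Bigr\}.
\]
A uniform point of the cube violates the constraint at $v$ with probability $\delta^3/48$. A violation forces $\sigma_{ve}x_e>0$ on all three edges, so adjacent constraints cannot both be violated. The constraints of an independent set involve disjoint coordinates. By inclusion--exclusion,
\[
2^{-p}\Vol(P_\delta)=\sum_{j=0}^Ni_j\,(-\delta^3/48)^j,
\]
where $i_j$ is the number of independent sets of size $j$.

Interpolate this polynomial at $\delta=l/K$ for $0\le l\le K$, where $K=3N$. The absolute values of the coefficients of all the Lagrange basis polynomials sum to at most
\[
\sum_{l=0}^K\frac{(2K)^K}{l!\,(K-l)!}=\frac{(4K)^K}{K!}\le(4e)^K .
\]
Knowing these $K+1$ volumes to relative error $\frac13\,48^{-N}(4e)^{-3N}$ therefore determines every integer $i_j$.

\medskip\noindent\textbf{From the volume to the IIC.} Write $P_\delta=\{x:g_j\cdot x\le1,\ 1\le j\le m\}$, using the $2p$ faces of the cube and the vertex constraints divided by $3-\delta$. For each half-edge $e$ at $v$, include also the redundant constraint $-\sigma_{ve}x_e/(3-\delta)\le1$. Then $\sum_jg_j=0$. Let $\phi(x)=\max_jg_j\cdot x$ be the gauge of $P_\delta$.

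The map $\Gamma:(x_0,x)\mapsto z$ given by $z_j=x_0-g_j\cdot x$ is injective. Choose a rational $B$ of full row rank whose kernel is the image of $\Gamma$. For $0<\lambda\le1$, put $\psi=(1-\lambda/m)(1,\dots,1)\in\mathcal D(B)$. Since $\sum_jz_j=mx_0$,
\[
\|z\|_1-\psi\cdot z=\lambda x_0+2\sum_j(g_j\cdot x-x_0)_+ .
\]
Integrate the exponential of its negative over $x_0$. The range $x_0\ge\phi(x)$ contributes exactly $e^{-\lambda\phi(x)}/\lambda$. For $x_0=\phi(x)-t$ with $t>0$, the displayed quantity is at least $\lambda\phi(x)+t$. That range therefore contributes at most $e^{-\lambda\phi(x)}$. Using $\int e^{-\lambda\phi}=p!\,\lambda^{-p}\Vol(P_\delta)$, we obtain, for any basis $J$,
\[
W(B,\psi)=2^{k-m}\,\frac{|\det\Gamma_{J^c}|}{|\det B_J|}\,\frac{p!}{\lambda^{p+1}}\,\Vol(P_\delta)\,(1+\vartheta\lambda)\qquad\text{for some }\vartheta\in[0,1].
\]
Here $\Gamma_{J^c}$ consists of the rows of $\Gamma$ outside $J$, and the prefactor is computable in polynomial time.

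Take $\lambda=\varepsilon=2^{-c_1N}$ for a sufficiently large absolute integer $c_1$. Evaluating the IIC on the $3N+1$ resulting datasets \eqref{eq:instance}, each of length $N^{O(1)}$, gives all the volumes to the required accuracy. Taking medians of $O(\log N)$ repetitions makes all evaluations succeed together with probability at least $2/3$. An algorithm with running time $\varepsilon^{-c_0}L^{O(1)}$ would thus find the independence number in time $2^{c_0c_1N}N^{O(1)}$. For small enough $c_0$, this contradicts Theorem~\ref{thm:known}(c).\qed

\end{document}
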